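\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Interpolation and Estimation for Deep Learning Networks in Nearly Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-layer networks are often trained until they fit noisy data exactly, and they still predict well. Risk bounds of order $V[(L+\log d)/n]^{1/2}$, for depth $L$, $d$ inputs, $n$ observations and path variation $V$, do not explain this, because fitting the noise takes enough variation to make them void. We study the ramp (ReLU) network of unrestricted width that has least variation among those interpolating the data. For independent, identically distributed input coordinates and Gaussian noise, we show that it is consistent whenever the bound above, evaluated at the variation of the target, tends to zero. This holds for all $d$ up to any power of $n$, outside a set of logarithmic measure $L^2(\log\log n)^{O(1)}$. A set of measure $\log\log n$ must in general be excluded. Thus the depth may grow and the dimension need not be high: most dimensions beyond $\exp\{(\log\log n)^7\}$ are covered at any fixed depth. The proof shows that bounded labels, even if chosen after seeing the inputs, cost essentially no more variation to fit than Gaussian noise of the same energy.
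\end{abstract}

\section{Introduction}

Deep networks can fit arbitrary labels, and yet networks that fit their training data exactly often generalize \cite{Zhang}. One theoretical response is to measure a network by the size of its weights. Barron and Klusowski \cite{BK18} did so through variations, which are sums over paths of products of weights, and obtained risk bounds in which the number of inputs enters only through its logarithm. In the form given in \cite{BK19}, building on \cite{GRS}, constrained least squares estimates a depth $L$ target of variation $V$ with risk of order $V[(L+\log d)/n]^{1/2}$.

These bounds concern networks that are prevented from fitting the noise. The complexity estimate behind them also shows that fitting noise of unit variance takes variation of order at least $[n/(L+\log d)]^{1/2}$, which is exactly where the bounds stop being informative. Does small variation explain generalization when the data are fitted exactly?

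Two difficulties arise. First, the analysis of minimum $\ell^1$ norm interpolation in linear models \cite{WDY} rests on knowing the cost of fitting noise to within a factor $1+o(1)$. For a deep network with $d\ll n$, the noise is absorbed by nonlinear features that the network selects, and we know no formula for this cost. Second, these features are neither Gaussian nor independent, and a single unit can be complex enough to adapt to every observation.

We show that the cost need not be computed. It decreases as inputs are added, and the logarithmic complexity bound prevents it from decreasing by more than a power of $\log n$ in total. For most $d$, therefore, a small block of the inputs fits noise almost as cheaply as all of them. The many independent blocks then make all bounded labels as cheap to fit as noise, and this forces the interpolant to generalize. To the best of our knowledge, the published literature contains no earlier consistency theorem for minimum-variation deep networks on noisy data.

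Section~\ref{sec:nets} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:tools} collects three estimates, proved in the Appendix. Section~\ref{sec:compare} overcomes the second difficulty by comparing local complexities under different multiplier distributions. The theorems are proved in Sections~\ref{sec:proof2} and~\ref{sec:proof1}. Related work, consequences and limitations occupy Sections~\ref{sec:disc}--\ref{sec:opt}.

\section{Deep Networks and Their Variation}\label{sec:nets}

Let $\phi(z)=\max\{z,0\}$, applied coordinate-wise to vectors. On $[-1,1]^d$ define
\[
\calF_1=\mathrm{conv}\{\pm1,\pm x_1,\dots,\pm x_d\},\qquad
\calF_{\ell+1}=\mathrm{conv}\{\pm\phi(h):h\in\calF_\ell\}.
\]
By the normalization of weights in \cite{BK18,BK19}, the set $V\calF_L$ consists of the depth $L$ ramp networks, of any finite widths, for which the sum over all paths of the absolute product of weights is at most $V$. Offsets are weights on a constant unit. The \emph{variation} of $f$ is $V_L(f)=\inf\{V:f\in V\calF_L\}$. Each $\calF_\ell$ contains the constant $1$. Also $\calF_1\subset2\calF_2$, and $\calF_\ell\subset\calF_{\ell+1}$ for $\ell\ge2$.

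Given a design $X_1,\dots,X_n$, let $K_\ell=\{(f(X_i))_{i\le n}:f\in\calF_\ell\}$. This is a compact, convex, symmetric subset of $B_\infty=[-1,1]^n$. The least variation needed to fit labels $z\in\R^n$, and its dual, are
\[
M(z)=\min\{V:z\in VK_L\},\qquad \|\lambda\|_*=\max_{f\in K_L}\ip{\lambda}{f},
\]
with $M(z)=\infty$ if no fit exists. Throughout, $g$ is a standard Gaussian vector independent of the design, and
\[
m=\E_g M(g)
\]
is the \emph{cost of noise} for the design. We write $\|z\|_n=\|z\|_2/\sqrt n$. For $I\subset\{1,\dots,n\}$, the vector $z_I$ is $z$ with its coordinates outside $I$ set to zero.

We use the following bound from \cite[Corollary 2]{BK19}. For any $k$ points $x^1,\dots,x^k$ of the cube, independent standard Gaussian or Rademacher variables $\gamma_i$, and $\ell\le L$,
\begin{equation}\label{eq:width}
\E\sup_{f\in\calF_\ell}\sum_{i=1}^k\gamma_if(x^i)\le w\sqrt k,\qquad w=\sqrt{2(L\log2+\log(2d+2))}.
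\end{equation}
Since $\|g\|_2^2\le M(g)\|g\|_*$ and $(\E\|g\|_2)^2\ge n-1$, the Cauchy--Schwarz inequality gives, for every design,
\begin{equation}\label{eq:mlower}
m\ge\sqrt n/(2w).
\end{equation}

\section{Main Result}\label{sec:main}

Let $\mu$ be a distribution on $[-1,1]$ that is not a point mass. The inputs $X,X_1,X_2,\dots$ are independent with distribution $P=\mu^{\otimes d}$, and $\|\cdot\|$ is the norm of $\mathbb L^2(P)$. We observe $Y_i=f^*(X_i)+\sigma g_i$ for $i\le n$, where $\sigma>0$. A \emph{minimum-variation interpolant} $\hat f$ is any measurable choice of a minimizer of $V_L(f)$ subject to $f(X_i)=Y_i$ for all $i\le n$. It is arbitrary when there is no interpolant. The constants $C_0$ and $C$ depend at most on $\mu$, and $C$ may change from line to line.

\begin{theorem}\label{thm:main}
Let $16\le n<D$, $L\ge2$ and $0<\epsilon<1$ satisfy $C_0L^2(\epsilon^{-1}\log\log D)^4\le\log n$. There is a set $\calE$ of dimensions, not depending on $f^*$ or $\sigma$, with
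\begin{equation}\label{eq:exc}
\sum_{d\in\calE}\frac1d\le CL^2\Big(\frac{\log\log D}{\epsilon}\Big)^6,
\end{equation}
such that the following holds for every $d\le D$ outside $\calE$. For every bounded measurable $f^*$, every depth $L$ network $f_0$ and every minimum-variation interpolant $\hat f$,
\begin{multline}\label{eq:risk}
\E\min\Big\{\frac{|\hat f(X)-f^*(X)|}{\sigma},1\Big\}^3\\
\le C\epsilon+\frac C\sigma\Big[\|f^*-f_0\|+\epsilon\|f^*-f_0\|_\infty+V_L(f_0)\sqrt{\frac{L+\log d}{n}}\,\Big].
\end{multline}
\end{theorem}

The sum in \eqref{eq:exc} is the logarithmic measure of $\calE$. Each octave of dimensions has measure about $\log 2$, and the whole range has measure about $\log D$.

Theorem~\ref{thm:main} comes from a statement about the design alone. Put $p=\log D$ and suppose that
\begin{equation}\label{eq:standing}
16\le n\le D,\qquad L\ge2,\qquad 0<\delta<1,\qquad C_0L^2\delta^{-4}(\log p)^2\le\log n .
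\end{equation}

\begin{theorem}\label{thm:round}
Under \eqref{eq:standing} there is a set $\calE$ with $\sum_{d\in\calE}1/d\le CL^2\delta^{-6}(\log p)^3$ such that, for every $d\le D$ outside $\calE$, with probability at least $1-C\delta$ the design satisfies
\begin{align}
M(z)&\le p^3\|z\|_2&&\text{for all }z\in\R^n,\label{eq:regular}\\
M(z)&\le m\,\big(\|z\|_n+C\delta\|z\|_\infty\big)&&\text{for all }z\in\R^n.\label{eq:round}
\end{align}
\end{theorem}

What matters in \eqref{eq:round} is that $m\|z\|_n$ has coefficient exactly one and that $z$ may depend on the design. We call a design \emph{regular} if it satisfies \eqref{eq:regular}.

Until the end of Section~\ref{sec:proof1} we assume \eqref{eq:standing} and $d\le D$. With $C_0$ large, $p$ exceeds any constant we need, and
\[
\log n\le p,\qquad L^2\delta^{-4}\le p,\qquad w\le C\sqrt p\le p,\qquad n\ge p^{72}.
\]
We may also take $\delta$ smaller than any fixed constant, since otherwise both theorems are trivial.

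\section{Covering, Fitting and Smoothing}\label{sec:tools}

The first lemma contains what we need from \eqref{eq:width} holding on every subset of the design.

\begin{lemma}\label{lem:cover}
Fix any design and $\ell\le L$.
\begin{enumerate}
\item[(a)] For $1/n\le r\le1$, the set $K_\ell$ is covered by at most $\exp(p^4/r^2)$ translates of $rB_\infty$.
\item[(b)] If $\theta_1,\dots,\theta_n$ are independent with mean zero and $|\theta_i|\le b$, then
\[
\Theta=\sup_{a\in2K_\ell}\frac{|\sum_i\theta_ia_i^2|}{1+\|a\|_2}\quad\text{satisfies}\quad\E\Theta\le bp^5 .
\]
\end{enumerate}
\end{lemma}

The second shows that \eqref{eq:mlower} is tight up to a power of $p$.

\begin{lemma}\label{lem:regular}
If $d\ge p^2$, the design is regular with probability at least $1-1/n$.
\end{lemma}

For $\Lambda\ge1$, call $\xi=(\psi(g_1),\dots,\psi(g_n))$ a \emph{$\Lambda$-multiplier} if $\psi$ is smooth and $\Lambda$-Lipschitz, $\E\psi(g_1)=0$ and $\E\psi(g_1)^2=1$. Then $-\xi$ is one as well. The third lemma replaces an arbitrary distribution by such a multiplier.

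\begin{lemma}\label{lem:smooth}
Let $H$ be a bounded random variable with mean zero, and let $\mathbf H$ be a vector of $n$ independent copies. There are $\tau\ge0$ and a $C\delta^{-3}$-multiplier $\xi$ such that
\begin{enumerate}
\item[(a)] $\E\Phi(\tau\xi)\le\E\Phi(\mathbf H)$ for every convex Lipschitz $\Phi$ on $\R^n$;
\item[(b)] $\E[HZ]\le\tau\big((\E Z^2)^{1/2}+C\delta\|Z\|_\infty\big)$ for every bounded $Z$ jointly distributed with $H$.
\end{enumerate}
\end{lemma}

\section{Comparison of Local Complexities}\label{sec:compare}

In this section the design is fixed and arbitrary, and all multipliers have $\Lambda\le p$. Put $\rho_0=p^{36}/\sqrt n$ and define the local complexity
\[
\omega_\xi(r)=\E\sup\{\ip{\xi}{f}:f\in K_L\cap rB_\infty\}.
\]

\begin{proposition}\label{prop:compare}
Let $J\ge1$ be an integer, $\rho\ge\rho_0$ and $R=p^{14JL}\rho\le1$. For every $\Lambda$-multiplier $\xi$,
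\[
\omega_g(\rho)\le\omega_\xi(R)+CL\Lambda\Delta,\qquad\text{where }\ \Delta=\omega_g(R)/J+p^{-4}\sqrt n .
\]
\end{proposition}

We first treat constrained mixtures of a limited number of units, and then induct on the layers.

\subsection{Mixtures}

Let $\ell\le L$, and let $a_c\in K_\ell$ and $t_c\in\R$ be indexed by a set of log-cardinality at most $np^{-34}$. For a compact convex set $A$ that meets the convex hull of the $a_c$, define
\[
U_A(\nu)=\max\Big\{\sum_c\alpha_c\big(\ip{\nu}{a_c}+t_c\big):\ \alpha\text{ a probability vector},\ \sum_c\alpha_ca_c\in A\Big\}.
\]

\begin{lemma}\label{lem:mix}
For every $I$ and every $\Lambda$-multiplier $\xi$,
\[
\E U_A(g_I)\le\E U_{A+\rho_0B_\infty}(\xi_I)+Cp^{-4}\sqrt n .
\]
\end{lemma}

\begin{proof}
Write $K=K_\ell$. We may replace $A$ by $A\cap K$. Let $\Sigma_A(z)=\max_{a\in A}\ip{z}{a}$. Set $\eta=p^{-6}$ and $\beta=p^{-30}\sqrt n$, so that $\rho_0=1/(\beta\eta)$. Let $Z$ have density proportional to $e^{-\|z\|_1/\eta}$ on $\R^n$, and define
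\begin{align*}
S(\nu)&=\frac1\beta\,\E\log\sum_c\exp\big\{\beta(\ip{\nu+\eta g}{a_c}+t_c)\big\},\\
F(\nu)&=-\frac1\beta\log\E\exp\big\{-\beta[S(\nu-Z)+\Sigma_A(Z)]\big\}.
\end{align*}
With $S_0(\nu)=\max_c(\ip{\nu}{a_c}+t_c)$, the cardinality bound and \eqref{eq:width} give $S_0\le S\le S_0+2p^{-4}\sqrt n$. Also $\nabla S\in K$ everywhere.

For every $z$ we have $S_0(\nu-z)+\Sigma_A(z)\ge U_A(\nu)$, so $F\ge U_A$. Translating $Z$ by $z$ changes its density by a factor of at most $e^{\|z\|_1/\eta}$. By Jensen's inequality, therefore,
\[
F(\nu)\le S(\nu-z)+\Sigma_A(z)+\rho_0\|z\|_1+2\E\Sigma_K(Z).
\]
Conditioning on the $|Z_i|$, the contraction principle and \eqref{eq:width} give $\E\Sigma_K(Z)\le p\sqrt n\,\E\|Z\|_\infty\le2p^{-4}\sqrt n$. By the minimax theorem, the infimum over $z$ of $S_0(\nu-z)+\Sigma_A(z)+\rho_0\|z\|_1$ is $U_{A+\rho_0B_\infty}(\nu)$. Hence
\begin{equation}\label{eq:sandwich}
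U_A\le F\le U_{A+\rho_0B_\infty}+6p^{-4}\sqrt n .
\end{equation}

Next we examine the Hessian. With a tilde denoting the tilted distribution of $Z$ in the definition of $F$,
\[
\nabla^2F(\nu)=\widetilde\E\,\nabla^2S(\nu-Z)-\beta\,\widetilde{\mathrm{Cov}}\big(\nabla S(\nu-Z)\big).
\]
Each of the two terms is $\beta$ times an average of covariance matrices of $K$-valued vectors. So each has the form $(\beta/2)\E[aa^\top]$ for a random $a\in2K$. Gaussian integration by parts bounds the trace of $\nabla^2S$, and hence of the first term, by $\eta^{-1}\E\Sigma_K(g)\le p^7\sqrt n$. The function $F$ is convex, because marginals of log-concave functions are log-concave (Pr\'ekopa's theorem). So the trace of the second term obeys the same bound. For each term, the Cauchy--Schwarz inequality now gives $(\beta/2)\E(1+\|a\|_2)\le p^{-11}\sqrt n$. Thus for every $\nu$ and $\theta$, with $\Theta$ as in Lemma~\ref{lem:cover},
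\begin{equation}\label{eq:diag}
\Big|\sum_i\theta_i\,\partial_{ii}F(\nu)\Big|\le2p^{-11}\sqrt n\;\Theta .
\end{equation}

Finally, let $T(x)=\psi'(x)\int_0^1\E\psi'(sx+\sqrt{1-s^2}\,g_1)\,ds$. The Gaussian covariance identity gives $\E[\xi_iu(\xi_i)]=\E[T(g_i)u'(\xi_i)]$ for smooth Lipschitz $u$. In particular $\E T(g_i)=1$, and clearly $|T|\le\Lambda^2$. Let $\nu_t=(\sqrt t\,\xi+\sqrt{1-t}\,g')_I$, where $g'$ is an independent copy of $g$. Then
\[
\frac{d}{dt}\E F(\nu_t)=\frac12\,\E\sum_{i\in I}(T(g_i)-1)\,\partial_{ii}F(\nu_t).
\]
By \eqref{eq:diag} and Lemma~\ref{lem:cover}(b) with $b=2p^2$, this is at most $2p^{-4}\sqrt n$ in absolute value. Integrate over $t\in(0,1)$ and use \eqref{eq:sandwich}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}

Let $\rho_\ell=p^{14J(\ell-1)}\rho$ for $1\le\ell\le L$. We prove by induction that for every $I$, every compact convex $A$ meeting $K_\ell$ and every $\Lambda$-multiplier $\xi$,
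\begin{equation}\label{eq:ind}
\E\sup_{K_\ell\cap A}\ip{g_I}{f}\le\E\sup_{K_\ell\cap(A+\rho_\ell B_\infty)}\ip{\xi_I}{f}+C_1\ell\Lambda\Delta ,
\end{equation}
where $C_1$ is an absolute constant. The proposition is the case $\ell=L$, $I=\{1,\dots,n\}$, $A=\rho B_\infty$. The case $\ell=1$ is Lemma~\ref{lem:mix} for the $2d+2$ generators of $K_1$, with $t_c=0$.

Assume \eqref{eq:ind} for some $\ell<L$. We split $K_\ell$ into cells so small that suprema over all of them are simultaneously close to their means. Within a cell, a slight shift of the ramp makes it linear wherever it can be active, and there the induction hypothesis applies. No constant below depends on $C_1$.

\medskip\noindent\emph{Scales.}
Put $r_k=p^{-4}2^{-k/2}$ and $s=\lceil12\log_2p\rceil$. Let $k^*$ be the largest integer with $r_{k^*}\ge\rho_\ell$. Let $k_*=k^*+1-J(s+1)$ and $\bar r=r_{k_*}$. Then $\bar r\le p^{7J}\rho_\ell$, and consequently
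\begin{equation}\label{eq:scales}
p^7\bar r\le\rho_{\ell+1}\le R,\qquad p^4/R^2\le2^{k_*},\qquad2^{k^*}\le np^{-80},\qquad 2^{k/2}r_k\sqrt n\le\Delta .
\end{equation}
Divide $\{k_*,\dots,k^*\}$ into $J$ disjoint windows of the form $\{k,\dots,k+s\}$.

\medskip\noindent\emph{Cells.}
Talagrand's majorizing measure theorem \cite{Talagrand} states that a bounded $T\subset\R^n$ has subsets $T_j$ with $|T_j|\le2^{2^j}$ and
\[
\sup_{h\in T}\sum_{j\ge0}2^{j/2}\,\mathrm{dist}_2(h,T_j)\le C\,\E\sup_{h\in T}\ip{g}{h}.
\]
By Lemma~\ref{lem:cover}(a) and \eqref{eq:scales}, we can partition $K_\ell$ into at most $\exp(2^{k_*})$ pieces of sup-norm diameter at most $2R$. Since $K_\ell\subset2K_L$, each piece lies in a translate of $4(K_L\cap RB_\infty)$. Applying the theorem to each piece gives maps $\pi_j:K_\ell\to K_\ell$ for $j\ge k_*$, with at most $\exp(2^{j+1})$ values, such that $\sum_j2^{j/2}\|h-\pi_jh\|_2\le C\omega_g(R)$ for all $h$. So each $h$ has a window with
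\begin{equation}\label{eq:gap}
\sum_{j=k}^{k+s}2^{j/2}\|h-\pi_jh\|_2\le C_2\Delta .
\end{equation}
Label $h$ by this $k$, by $\pi_{k+s}h$, and by a member containing $h$ of a fixed cover of $K_\ell$ by translates of $r_kB_\infty$. As $p^4/r_k^2\le2^{k+s}$, at most $\exp(2^{k+s+2})$ labels have a given $k$. For each label $c$ that occurs, choose $h_c$ with that label, and with $k=k(c)$ set
\begin{align*}
A_c&=\{h\in K_\ell:\ \|h-h_c\|_\infty\le2r_k,\ \ \|h-h_c\|_2\le2C_2\Delta2^{-(k+s)/2}\},\\
A_c'&=K_\ell\cap(A_c+\rho_\ell B_\infty).
\end{align*}
The convex sets $A_c$ cover $K_\ell$. Since $\rho_\ell\le r_{k+s}$, every $h\in A_c'$ has $\|h-h_c\|_\infty\le3r_k$ and $\|h-h_c\|_2\le C\Delta2^{-(k+s)/2}$. Define
\[
I_c=\{i\in I:h_{c,i}\ge-2r_k\},\qquad b_c=5r_k,\qquad t_c=\E\sup_{h\in A_c}\ip{g_{I_c}}{h}.
\]

\medskip\noindent\emph{Estimates within cells.}
We claim there is a random variable $\zeta\ge0$ with $\E\zeta\le C\Lambda\Delta$ such that, for all $c$ and both signs $\varsigma=\pm1$,
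\begin{align}
\sup_{h\in A_c}\varsigma\ip{g_I}{\phi(h)-\phi(h_c)}&\le t_c+\zeta,\label{eq:a}\\
\sup_{h\in A_c'}\varsigma\ip{\xi_I}{\phi(h+b_c)-\phi(h_c+b_c)}&\ge t_c-C_1\ell\Lambda\Delta-\zeta,\label{eq:b}\\
|\ip{\xi_I}{\phi(h_c+b_c)-\phi(h_c)}|&\le\zeta.\label{eq:c}
\end{align}
All three use the following consequence of Gaussian concentration and a union bound. Given, for each $j\ge0$, at most $\exp(C2^j)$ centered $2^{-j/2}$-Lipschitz functions of $g$, the supremum of all their absolute values has expectation bounded by a constant.

The left sides of \eqref{eq:a} and \eqref{eq:b} are $C\Lambda\Delta2^{-(k+s)/2}$-Lipschitz in $g$, so it suffices to bound their means. For $h\in A_c$, the vector $\phi(h)$ vanishes on $I\setminus I_c$. The Sudakov--Fernique inequality thus bounds the mean in \eqref{eq:a} by $t_c$. For $h\in A_c'$, we have $\phi(h+b_c)=h+b_c$ on $I_c$. Averaging out the multipliers outside $I_c$ by Jensen's inequality shows that the mean in \eqref{eq:b} is at least $\E\sup_{A_c'}\ip{\varsigma\xi_{I_c}}{h}$. By \eqref{eq:ind}, this is at least $t_c-C_1\ell\Lambda\Delta$.

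For \eqref{eq:c}, the map $u(h)=\phi(h+b_c)-\phi(h)$ is coordinate-wise $1$-Lipschitz and bounded by $5r_k$. Write
\[
u(h_c)=u(\pi_kh_c)+\sum_{j=k}^{k+s-1}\big[u(\pi_{j+1}h_c)-u(\pi_jh_c)\big]+\big[u(h_c)-u(\pi_{k+s}h_c)\big],
\]
and give these terms the levels $k$, $j$ and $k+s$, respectively. A level determines its window and hence $b_c$. So as $c$ varies, at most $\exp(C2^j)$ vectors $v$ occur at level $j$. Apply the maximal inequality above to $\ip{\xi_I}{v}/(\Lambda2^{j/2}\|v\|_2)$ for the nonzero $v$. For each $c$, the sum of $2^{j/2}\|v\|_2$ over its terms is at most $C\Delta$ by \eqref{eq:scales} and \eqref{eq:gap}. This proves \eqref{eq:c}.

\medskip\noindent\emph{Assembly.}
Form $U$ from the vectors $\varsigma\phi(h_c)\in K_{\ell+1}$ with offsets $t_c$. By \eqref{eq:scales} they are few enough for Lemma~\ref{lem:mix}. Let $G=\E\sup_{K_{\ell+1}\cap A}\ip{g_I}{f}$.

Any $f\in K_{\ell+1}\cap A$ is a convex combination of vectors $\varsigma\phi(h)$. Replacing each $h$ by the $h_c$ with its label moves $f$ by at most $2\bar r$ in sup-norm. So \eqref{eq:a} and Lemma~\ref{lem:mix} give
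\[
G\le\E U_{A+2\bar rB_\infty}(g_I)+C\Lambda\Delta\le\E U_{A+3\bar rB_\infty}(\xi_I)+C\Lambda\Delta .
\]
In a mixture attaining $U_{A+3\bar rB_\infty}(\xi_I)$, replace each $\varsigma\phi(h_c)$ by $\varsigma\phi(h+b_c)$, where $h$ attains the supremum in \eqref{eq:b}. This moves the mixture by at most $8\bar r$. Since $K_\ell$ contains the constant $1$, the result is $(1+5\bar r)f$ for some $f\in K_{\ell+1}\cap(A+16\bar rB_\infty)$. By \eqref{eq:b} and \eqref{eq:c},
\[
(1+5\bar r)\ip{\xi_I}{f}\ge U_{A+3\bar rB_\infty}(\xi_I)-C_1\ell\Lambda\Delta-2\zeta .
\]
Now $16\bar r\le\rho_{\ell+1}$ and $0\le5\bar rG\le5p^{-6}\sqrt n\le\Delta$. Taking expectations gives \eqref{eq:ind} for $\ell+1$ with error $C_1\ell\Lambda\Delta+C\Lambda\Delta$. Choosing $C_1\ge C$ completes the induction. \qed

\section{Proof of Theorem~\ref{thm:round}}\label{sec:proof2}

Set
\[
J=\lceil L\delta^{-4}\rceil,\quad k_0=\lceil5\log_2p\rceil,\quad Q=\lceil p^{36+14JLk_0}\rceil,\quad\rho_*=Q/\sqrt n,\quad N=Q^9 .
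\]
Then $\log Q\le CL^2\delta^{-4}(\log p)^2$ with an absolute constant, so $Q^{14}\le n$ when $C_0$ is large.

\subsection{One Regular Design}

We first show that for a regular design and any multiplier $\xi$ supplied by Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:oneblock}
\omega_\xi(\rho_*)\ge(1-C\delta)\,n/m .
\end{equation}
The function $M$ is $p^3$-Lipschitz, so $M(g)$ has variance at most $p^6$. Also $\sqrt n/(2p)\le m\le p^3\sqrt n$. Hence the event $\mathcal G=\{M(g)\ge m/2,\ \|g\|_\infty\le p\}$ fails with probability at most $Cp^8/n$. On $\mathcal G$, the vector $g/M(g)$ lies in $K_L\cap\rho_0B_\infty$. Therefore
\[
\omega_g(\rho_0)\ge\E\Big[\mathbf 1_{\mathcal G}\frac{\|g\|_2^2}{M(g)}\Big]\ge\frac{(\E[\mathbf 1_{\mathcal G}\|g\|_2])^2}{m}\ge(1-\delta)\frac nm\ge\frac{\sqrt n}{2p^3}.
\]
Let $R_k=p^{14JLk}\rho_0$. Since $\omega_g\le p\sqrt n$, some $0\le k<k_0$ has $\omega_g(R_{k+1})\le2\omega_g(R_k)$. Apply Proposition~\ref{prop:compare} with $\rho=R_k$ and $\Lambda=C\delta^{-3}\le p$. Its error term is at most $C\delta\,\omega_g(R_k)$, by the choice of $J$ and because $L\delta^{-4}\le p$. As $R_{k+1}\le\rho_*$ and local complexities increase with the radius, \eqref{eq:oneblock} follows.

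\subsection{The Exceptional Dimensions}

For a design of dimension $d\le D$, let $\chi(d)=\E\log\min\{m,p^3\sqrt n\}$. Adding inputs enlarges $K_L$, so $\chi$ is nonincreasing. By \eqref{eq:mlower}, its total decrease is at most $5\log p$. Let $\calE$ consist of those $d\le D$ for which
\[
d<2Np^2\qquad\text{or}\qquad\chi(\lfloor d/N\rfloor)-\chi(d)>\delta^2 .
\]
A step $\chi(k)-\chi(k+1)$ contributes to the last difference only when $k<d<N(k+1)$. Thus
\[
\sum_{N\le d\le D}\frac{\chi(\lfloor d/N\rfloor)-\chi(d)}{d}\le5(\log p)(1+\log N),
\]
and $\sum_{d\in\calE}1/d\le C\delta^{-2}\log p\log N$, as required.

Fix $d\notin\calE$ and select $N$ disjoint blocks of $\lfloor d/N\rfloor$ input coordinates. Each block is a design in its own right, with a set $K_L^{j}\subset K_L$ and a cost of noise $m_j\ge m$. Call block $j$ \emph{good} if it is regular and $m_j\le e^\delta m$. By Lemma~\ref{lem:regular} and Markov's inequality, a block fails to be good with probability at most $1/n+\delta\le2\delta$. So with probability at least $1-4\delta$, at least half of the blocks are good. The full design is then regular.

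\subsection{All Labels at Once}

Let $\Phi_j(\nu)=\sup\{\ip{\nu}{f}:f\in K_L^{j}\cap\rho_*B_\infty\}$. This function is convex, is at most $\|\nu\|_*$, and is $\rho_*$-Lipschitz for the $\ell^1$ norm. Let $\mathcal A$ be the set of multiples of $Q^{-2}$ in $[-Q^2,Q^2]$, so that $|\mathcal A|\le3Q^4$. For $v\in\mathcal A^n$, let $\mathbf H_v$ have independent coordinates drawn from the empirical distribution of the entries of $v$. Say that block $j$ \emph{fails at $v$} if
\[
\Phi_j(v)<\E_{\mathbf H}\Phi_j(\mathbf H_v)-\sqrt n/Q .
\]

Permuting the $n$ observations of block $j$ changes neither its distribution nor the right side. So the probability of failure is unchanged if $v$ on the left is permuted uniformly at random. The permuted vector is distributed as $\mathbf H_v$ conditioned on having the same empirical distribution as $v$. That empirical distribution is the most likely of at most $(n+1)^{3Q^4}$ possibilities. Changing one coordinate of $\mathbf H_v$ changes $\Phi_j$ by at most $2Q^3/\sqrt n$. By the bounded differences inequality, the probability of failure is at most
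\[
(n+1)^{3Q^4}e^{-n/(2Q^8)}\le e^{-n/(4Q^8)} .
\]
The blocks are independent. So the probability that at least half of them fail at a common $v\in\mathcal A^n$ is at most $(3Q^4)^n2^Ne^{-Qn/8}\le1/n$. Thus, with probability at least $1-5\delta$, every $v$ has a good block that does not fail at it. We deduce \eqref{eq:round} on this event.

Let $\|\lambda\|_n=1$. By regularity $\|\lambda\|_*\ge p^{-3}\sqrt n$. Obtain $v\in\mathcal A^n$ by setting to zero the entries of $\lambda$ that exceed $Q^2$ in absolute value and rounding the others. Then $\|\lambda-v\|_1\le2n/Q^2$. Since $K_L$ contains $\pm1$, the mean $\bar v$ of the entries of $v$ satisfies $n|\bar v|\le\|\lambda\|_*+2n/Q^2$.

Apply Lemma~\ref{lem:smooth} to the empirical distribution of $v-\bar v$, obtaining $\tau$ and $\xi$. For a good block $j$ that does not fail at $v$,
\[
\|\lambda\|_*\ge\Phi_j(\lambda)\ge\E_{\mathbf H}\Phi_j(\mathbf H_v-\bar v)-\rho_*\|\lambda\|_*-5\sqrt n/Q .
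\]
The two subtracted terms total at most $\delta\|\lambda\|_*$. By Lemma~\ref{lem:smooth}(a) and \eqref{eq:oneblock} for block $j$, the expectation is at least $(1-C\delta)\tau n/m_j$. Hence $\tau n\le(1+C\delta)\,m\|\lambda\|_*$.

For any $z\in\R^n$, apply Lemma~\ref{lem:smooth}(b) to the pair $(v_i-\bar v,z_i)$ with $i$ uniform. This gives
\[
\ip{\lambda}{z}\le\tau n\big(\|z\|_n+C\delta\|z\|_\infty\big)+\big(\|\lambda\|_*+4n/Q^2\big)\|z\|_\infty .
\]
By \eqref{eq:mlower}, the last coefficient is at most $\delta m\|\lambda\|_*$. Since $\|z\|_n\le\|z\|_\infty$, we conclude that $\ip{\lambda}{z}\le m\|\lambda\|_*(\|z\|_n+C\delta\|z\|_\infty)$. This holds for all $\lambda$ by homogeneity, and \eqref{eq:round} follows by duality. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

We treat the test point as one more observation. Apply Theorem~\ref{thm:round} to $n+1$ points with $\delta=\epsilon/\sqrt{\log p}$, which gives \eqref{eq:exc}. To lighten notation we now write $n$ for the enlarged sample size, so that $\hat f$ is fitted to the first $n-1$ points. By scaling we take $\sigma=1$.

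Let $\Omega$ be the event that \eqref{eq:regular} and \eqref{eq:round} hold. It depends only on the design and is invariant under permutations of the observations. On $\Omega$, let $\lambda$ be the vector of least Euclidean norm such that
\[
\|\lambda\|_*\le1\quad\text{and}\quad\ip{\lambda}{Y}=M(Y).
\]
Permuting the observations permutes $\lambda$ in the same way.

We first show that $\lambda_i$ usually has the sign of the noise $g_i$. Let $\gamma=M(Y-g)/m$, which depends only on the design. Write $f^*=f_0+(f^*-f_0)$, and use \eqref{eq:mlower} for the first part and \eqref{eq:round} for the second. This gives
\begin{equation}\label{eq:gamma}
\E[\gamma\mathbf 1_\Omega]\le2wV_L(f_0)/\sqrt n+\|f^*-f_0\|+C\delta\|f^*-f_0\|_\infty .
\end{equation}
Let $I=\{i:\lambda_ig_i\le0\}$ and $z=g-g_I$. Then
\[
M(z)\ge\ip{\lambda}{z}\ge\ip{\lambda}{g}\ge M(Y)-\gamma m\ge M(g)-2\gamma m .
\]
Let $I'=\{i:|g_i|>5\sqrt{\log p}\}$, for which $\E\|g_{I'}\|_n\le Cp^{-5}$. Apply \eqref{eq:round} to $z-z_{I'}$, and \eqref{eq:regular} with \eqref{eq:mlower} to $z_{I'}$, to get
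\[
M(z)/m\le\|z\|_n+C\epsilon+2p^4\|g_{I'}\|_n .
\]
Combine the last two displays and average over $g$. Since $\E_gM(g)=m$, on $\Omega$ we have
\[
1-2\gamma-C\epsilon\le\E_g\|z\|_n\le\big(1-\E_g\|g_I\|_n^2\big)^{1/2}\le1-\tfrac12\E_g\|g_I\|_n^2 .
\]
By exchangeability of the observations,
\begin{equation}\label{eq:signs}
\E\big[\mathbf 1_\Omega\,g_n^2\,\mathbf 1\{\lambda_ng_n\le0\}\big]\le4\E[\gamma\mathbf 1_\Omega]+C\epsilon .
\end{equation}

It remains to relate the sign of $\lambda_n$ to the error $u=\hat f(X_n)-f^*(X_n)$. Fitting fewer points costs no more, so on $\Omega$,
\[
\sum_{i\le n}\lambda_i\hat f(X_i)\le V_L(\hat f)\le M(Y)=\sum_{i\le n}\lambda_iY_i .
\]
The first $n-1$ terms cancel, leaving $\lambda_n(g_n-u)\ge0$. Consequently $\lambda_ng_n\le0$ whenever $g_n$ lies strictly between $0$ and $u$. Since $g_n$ is independent of $u$ and $\Omega$ jointly, the left side of \eqref{eq:signs} is at least
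\[
\E\Big[\mathbf 1_\Omega\int_0^{|u|}t^2\,\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,dt\Big]\ge\frac1{13}\,\E\big[\mathbf 1_\Omega\min\{|u|,1\}^3\big].
\]
Together with \eqref{eq:gamma} and $\mathbb P(\Omega^c)\le C\epsilon$, this proves \eqref{eq:risk}. \qed

\section{Discussion}\label{sec:disc}

Consistency of interpolants, or benign overfitting, is best understood for linear models \cite{BLLT,KZSS}. The closest result to ours is that of Wang, Donhauser and Yang \cite{WDY}. For isotropic Gaussian inputs, a sparse linear target and $d\ge Cn\log^2n$, with $\log d$ at most a small power of $n$, they show that the minimum $\ell^1$ norm interpolant has squared error about $\sigma^2/\log(d/n)$. Recent work treats other norms and input distributions in the linear model \cite{ALSS,BS,KB,KP}.

For two-layer networks, Frei, Chatterji and Bartlett \cite{FCB} prove benign overfitting in the classification of well-separated mixtures with $d\gg n$. For a constant target class, Kornowski, Yehudai and Shamir \cite{KYS} find it when $d$ exceeds $n^2$ by logarithmic factors, and show that it fails when $d=1$. Joshi, Vardi and Srebro \cite{JVS} show failure for univariate regression. Positive results for regression are available in the kernel regime \cite{PBK}. Yang and Zhou \cite{YZ} ask whether minimum-norm solutions are consistent, for shallow networks with Euclidean weight norms.

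Theorem~\ref{thm:main} differs from these results in three respects.
\begin{enumerate}
\item All weights in all layers are optimized, the widths are unrestricted, and the depth may grow with $n$.
\item The target may be nonlinear. It is charged through $V[(L+\log d)/n]^{1/2}$, the quantity that governs regularized estimators in \cite{BK19}, although $\hat f$ has no tuning parameter.
\item The sample size may exceed every power of the dimension. No linear function, and no polynomial of fixed degree, can then absorb the noise.
\end{enumerate}

Several ingredients have antecedents. Inequality \eqref{eq:round} is a sharp form, for networks, of the inclusions known for random polytopes \cite{LPRT} and of the quotient property \cite{Woj}. Nearly Euclidean projections of a unit ball, in the manner of Dvoretzky and Milman, are used to study linear interpolants in \cite{LS}. Comparison through a smoothed maximum follows \cite{Chatterjee,CCK}, and Lemma~\ref{lem:cover}(b) follows the chaining argument of \cite{RV}. Sinusoidal ridge functions, which give Lemma~\ref{lem:regular}, also give the minimax lower bound of \cite{BK18}.

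\section{Implications for Statistical Learning}

Suppose $|f^*|\le B$, and let $\tilde f$ be $\hat f$ clipped to $[-B,B]$, as with the output activation in \cite{BK18}. By H\"older's inequality, $\E\|\tilde f-f^*\|^2$ is at most $\max\{2B,\sigma\}^2$ times the $2/3$ power of the right side of \eqref{eq:risk}.

\begin{corollary}
Fix $\mu$, $\sigma$, $B$, $L\ge2$ and $A>1$. There are sets $\calE_n$ of logarithmic measure $o((\log\log n)^7)$ such that $\E\|\tilde f-f^*\|^2\to0$ along every sequence $d_n\le n^A$ with $d_n\notin\calE_n$, in each of the following senses:
\begin{enumerate}
\item[(a)] uniformly over targets with $|f^*|\le B$ and $V_L(f^*)\le V_n$, provided $V_n^2(\log d_n)/n\to0$;
\item[(b)] for every fixed measurable $f^*$ with $|f^*|\le B$ that depends on finitely many coordinates.
\end{enumerate}
For any sequence of depths $2\le L\le(\log n)^{1/4}$, the same holds with sets of measure $o(\log n)$ and with $L+\log d_n$ in place of $\log d_n$.
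\end{corollary}

\begin{proof}
Take $D=n^A$. Take $\epsilon=(\log\log n)^{-1/12}$ for fixed depth, and $\epsilon=(\log n)^{-1/13}$ for growing depth. For (a), set $f_0=f^*$. For (b), let $f_0$ be a fixed two-layer network in the relevant coordinates. Then $V_L(f_0)\le V_2(f_0)$, and the right side of \eqref{eq:risk} tends to $C\|f^*-f_0\|/\sigma$. Such networks are dense in $\mathbb L^2$.
\end{proof}

In particular, at fixed depth, the exceptional dimensions make up a vanishing share, in logarithmic measure, of every range $[d,d^2]\subset[1,n^A]$ with $\log d\ge(\log\log n)^7$.

\section{Optimality}\label{sec:opt}

Some dimensions must be excluded. If $\mu$ is uniform on $\{-1,1\}$ and $d<\log_2n$, two inputs coincide and almost surely no interpolant exists. These dimensions have logarithmic measure $\log\log n+O(1)$. So for fixed $L$, fixed small $\epsilon$ and $D=n^A$, the bound \eqref{eq:exc} is of the right form up to the power of $\log\log n$.

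The proof does not locate $\calE$, and we do not know whether it can be taken to be an initial segment. For kernel interpolation the risk can peak when $n$ is comparable to an integer power of $d$ \cite{LRZ}, so isolated exceptional scales would not be surprising.

Our rate is at best a negative power of $\log n$, and we have not optimized it. The linear result of \cite{WDY} suggests that a logarithmic rate is inherent in $\ell^1$ interpolation. The theorem concerns exact minimizers and a truncated loss, it uses the independence of the input coordinates in an essential way, and it provides no efficient algorithm.

\appendix
\section{Appendix: Supplementary Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
(a) If $\calF_\ell$ shatters $k$ points with margin $t$, the Rademacher average in \eqref{eq:width} is at least $kt$. So the fat-shattering dimension satisfies $\mathrm{fat}(t)\le w^2/t^2$. By the theorem of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH}, a class with values in $[-1,1]$ has, on $n$ points, a sup-norm $r$-cover of log-cardinality at most $C(1+\mathrm{fat}(r/4))\log^2(2n/r)$. Here this is at most $Cp^3/r^2\le p^4/r^2$.

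(b) For $s\ge1$, on the set $\{a\in2K_\ell:\|a\|_2\le s\}$ the coordinate-wise squares satisfy $\|a^2-a'^2\|_2\le2s\|a-a'\|_\infty$. So the process $\sum_i\theta_ia_i^2$ has sub-Gaussian increments for the metric $2bs\|a-a'\|_\infty$, and it vanishes at $a=0$. By part (a) and Dudley's integral, stopped at sup-norm scale $4/n$, its expected absolute supremum is at most
\[
Cbs\Big(1+\int_{1/n}^1\frac{p^2}{r}\,dr\Big)\le Cbsp^3 .
\]
Dividing by $s$ and summing over the dyadic $s$ in $[1,4\sqrt n]$ gives $\E\Theta\le Cbp^4\le bp^5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Let $\kappa=|\int e^{\mathrm it}\mu(dt)|^2$. Since $\mu$ is not a point mass and lives on $[-1,1]$, we have $\kappa<1$. For $i\ne i'$, the average $c_{ii'}=d^{-1}\sum_j\cos(X_{ij}-X_{i'j})$ has mean $\kappa$. By Hoeffding's inequality and $d\ge p^2$, with probability at least $1-1/n$ all these averages satisfy $|c_{ii'}|\le(1+\kappa)/2$. On this event, some integer $k\le C\log n$ has $|c_{ii'}|^k\le1/(2n)$ for all $i\ne i'$.

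Let $\vartheta\in\R^d$ be a sum of $k$ independent, uniformly chosen signed coordinate vectors. For every $\lambda\in\R^n$,
\[
\E_\vartheta\Big|\sum_i\lambda_ie^{\mathrm i\ip{\vartheta}{X_i}}\Big|^2=\sum_{i,i'}\lambda_i\lambda_{i'}c_{ii'}^k\ge\tfrac12\|\lambda\|_2^2 .
\]
So there are $h=\ip{\vartheta}{\cdot}/k\in\calF_1$ and a function $q(t)=\cos(kt+t_0)$ with $\sum_i\lambda_iq(h(X_i))\ge\|\lambda\|_2/2$. Taylor's formula
\[
q(h)=q(-1)+q'(-1)\phi(h+1)+\int_{-1}^1q''(t)\phi(h-t)\,dt
\]
shows that the vector $(q(h(X_i)))_i$ lies in $7k^2K_2\subset7k^2K_L$. Hence $\|\lambda\|_*\ge\|\lambda\|_2/(14k^2)\ge p^{-3}\|\lambda\|_2$ for all $\lambda$, which is the dual form of \eqref{eq:regular}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Write $H=h(G)$ with $G$ standard Gaussian and $h$ nondecreasing. Norms in this proof refer to the distribution of $G$. If $H=0$, take $\tau=0$ and $\xi=g$. Otherwise divide the line into $q=\lceil\delta^{-2}\rceil$ intervals of equal probability, and let $\bar h$ replace $h$ by its averages $\bar h_1\le\dots\le\bar h_q$ on them. Put $v=\|\bar h\|_2>0$, so that $\|\bar h\|_\infty\le\sqrt q\,v$.

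On interval $j\ge2$ we have $h\ge\bar h_{j-1}$, so the conditional mean of $|h-\bar h_j|$ there is at most $2(\bar h_j-\bar h_{j-1})$. On the first interval it is likewise at most $2(\bar h_2-\bar h_1)$. Thus $\|h-\bar h\|_1\le8v/\sqrt q$.

Let $\alpha=1/(8q)$ and $G_\alpha=G\cos\alpha+G'\sin\alpha$, with $G'$ an independent copy of $G$. Define $\tilde h(G)=\E[\bar h(G_\alpha)\mid G]$. This function is smooth, has mean zero, and has Lipschitz constant at most $\|\bar h\|_\infty\cot\alpha\le8q^{3/2}v$. Any fixed point separates $G$ from $G_\alpha$ with probability at most $\alpha/\pi$, and the jumps of $\bar h$ total at most $2\sqrt q\,v$. Hence
\[
\|\bar h-\tilde h\|_1\le\frac{v}{12\sqrt q},\qquad\|\bar h-\tilde h\|_2^2\le\frac{v^2}{6}.
\]
So $\tau=\|\tilde h\|_2\ge v/2$, the function $\psi=\tilde h/\tau$ is $16q^{3/2}$-Lipschitz, and $\|h-\tilde h\|_1\le18\delta\tau$.

The passages from $h$ to $\bar h$ and from $\bar h$ to $\tilde h$ are conditional expectations, so (a) is Jensen's inequality. For (b), enlarge the probability space so that $H=h(G)$ jointly with $Z$. Then $\E[HZ]\le\|\tilde h\|_2(\E Z^2)^{1/2}+\|h-\tilde h\|_1\|Z\|_\infty$.
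\end{proof}

\end{document}
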